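\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dmax}{d_{\max}}

\title{The optimal query cost of estimating the total communicability of an undirected network at the scale of its largest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total communicability of a network with adjacency matrix $A$ is the sum of the entries of $e^{\beta A}$. When $\beta$ is the inverse of the maximum degree, Monte Carlo methods estimate it at a cost independent of the number of nodes $n$. We determine the cost when $\beta$ is given and may be as large as the inverse of the largest eigenvalue. For undirected unweighted networks, large $n$ and small relative error $\eps$, the optimal worst-case number of degree and neighbor queries is of order
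$\sqrt n\,\eps^{-1}+\min\{n^{1/3}\eps^{-2},\,n^{1/2}\eps^{-3/2}\}$, capped at $n^2$.
If single entries of $A$ can also be queried, it is of order
$\sqrt n\,\eps^{-1}+\min\{n^{1/4}\eps^{-2},\,n^{2/5}\eps^{-8/5}\}$, with the same cap.
Both results are sharp up to constant factors. The lower bounds apply to all adaptive randomized algorithms, even if the largest eigenvalue is known exactly. The upper bounds are attained by a particle method which needs only $O(\log(1/\eps))$ rounds of parallel queries.
\end{abstract}

\section{Introduction}

The total communicability $TC=(\one,e^{\beta A}\one)$ measures the connectivity of a network by counting its walks, a walk of length $k$ receiving the weight $\beta^k/k!$ \cite{BK}. Krylov methods compute it very accurately, but they read the whole adjacency matrix $A$. Monte Carlo methods are attractive because they may need to read only a small part of it.

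Acebr\'on \cite{Acebron} represented $e^{\beta A}u$ by the paths of a continuous-time Markov chain. Acebr\'on, Herrero and Monteiro \cite{AHM} turned this representation into a multilevel method of cost $O(\eps^{-2})$ for accuracy $\eps$, and reported running times on small-world networks that hardly depend on the network size. For networks with hubs they argued for the choice $\beta=1/\lmax$, where $\lmax$ is the largest eigenvalue of $A$. Since $\lmax$ is expensive to find, they replaced it by the maximum degree $\dmax$.

These two scales can be far apart, since $\lmax$ can be as small as $\sqrt{\dmax}$. This suggests the following question. \emph{Suppose that $\lmax$ were supplied for free. Could $TC$ then be estimated at $\beta=1/\lmax$ with a cost independent of the network size, and if not, what is the optimal cost?}

We have not found this question in the literature. The row and column sampling method of Guidotti, Acebr\'on and Monteiro \cite{GAM} makes a pass over the whole matrix, and its variance is bounded in terms of the largest row sum. Montanaro and Shao \cite{MS} studied the query complexity of entries of $f(A)$ for sparse Hermitian matrices, in terms of the approximate degree of $f$. The sublinear solvers of \cite{AKP,FLP,KWY} require diagonal dominance, which for $I-\beta A$ means $\beta\dmax\le1$. Local algorithms for PageRank and the heat kernel, see e.g.\ \cite{BPP,Bertram,CWY}, work with the degree-normalized matrix. Finally, the terms of order one and two in $TC$ are moments of the degree sequence, for which sublinear algorithms are well understood \cite{GR,GRS,FS}. Our hard instances have a fixed, known degree sequence, so their difficulty has a different origin.

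The main contribution of this paper is an answer to the question, up to constant factors, for undirected unweighted networks. It is stated in Theorem \ref{main} and displayed in Table \ref{tab}. A cost independent of the size is impossible in the worst case. A cost $o(n)$ is possible exactly when $\eps n^{1/3}\to\infty$, or $\eps n^{3/8}\to\infty$ if single entries of $A$ can be queried. The second contribution is the algorithm which attains these bounds. It applies more generally to bilinear forms $(w,f(\beta A)u)$, where $\beta\lmax\le1$ and $f$ is a power series with radius of convergence greater than one.

\begin{table}[ht]
\centering
\caption{Order of the optimal worst-case number of queries for relative error $\eps$ when $\beta\lmax\le1$. Here $n$ is large and $\eps_0$ is a small absolute constant.}\label{tab}
\begin{tabular}{cc@{\qquad\quad}cc}\toprule
\multicolumn{2}{c}{Degree and neighbor queries}&\multicolumn{2}{c}{With pair queries as well}\\\midrule
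$n^{-1/6}\le\eps\le\eps_0$&$n^{1/2}\eps^{-1}$&$n^{-1/4}\le\eps\le\eps_0$&$n^{1/2}\eps^{-1}$\\
$n^{-1/3}\le\eps\le n^{-1/6}$&$n^{1/3}\eps^{-2}$&$n^{-3/8}\le\eps\le n^{-1/4}$&$n^{1/4}\eps^{-2}$\\
$n^{-1}\le\eps\le n^{-1/3}$&$n^{1/2}\eps^{-3/2}$&$n^{-1}\le\eps\le n^{-3/8}$&$n^{2/5}\eps^{-8/5}$\\
$\eps\le n^{-1}$&$n^2$&$\eps\le n^{-1}$&$n^2$\\\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Propagating an integer population of particles is standard in quantum Monte Carlo \cite{BTA}, and sampling an adjacency list at a rate proportional to the local mass appears in \cite{WW}. Exploration from both ends is used for PageRank in \cite{LBG}, and guiding a simulation by an approximate adjoint solution is classical in particle transport \cite{WH}. Degree-preserving edge switches are a common device in query lower bounds \cite{ER,CWY}, and we combine them with the antichain argument of Erd\H{o}s \cite{Erdos}. What is new is the choice of sampling rates, their analysis under a spectral assumption alone, and the networks which show that they are optimal.

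Section \ref{problem} formulates the problem and the two theorems, and explains why the path method does not reach the spectral scale. Section \ref{alg} describes the algorithm, and Section \ref{analysis} bounds its variance and cost. The matching lower bounds are proved in Section \ref{lower}. We close with the limitations of the results and an open question.

\section{Mathematical description of the problem}\label{problem}

\subsection{The cost model and the results}

A network is a simple undirected graph on $\{1,\dots,n\}$, with degrees $d_x$, stored as adjacency lists in arbitrary order. A \emph{degree query} returns $d_x$, a \emph{neighbor query} returns the $i$-th entry of the list of $x$, and a \emph{pair query} returns $A_{xy}$. Any node may be queried. We write $\kappa=0$ for the model with degree and neighbor queries, and $\kappa=1$ for the model with all three.

An algorithm receives $n$, $\eps$ and $\beta>0$, with the promise $\beta\lmax\le1$. Under this promise $n\le TC\le en$. The algorithm must return a number within $\eps\,TC$ of $TC$ with probability at least $2/3$. Let $Q_\kappa(n,\eps)$ be the least number of queries which suffices for all admissible networks and values of $\beta$, and set
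\begin{equation}\label{Phi}
\Phi_\kappa(n,\eps)=\frac{\sqrt n}{\eps}+\frac1{\eps^2}\min\Big\{n^{1/(3+\kappa)},\,(n\eps)^{2/(4+\kappa)}\Big\}.
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C,\eps_0,n_0>0$ such that, for $\kappa\in\{0,1\}$, $n\ge n_0$ and $0<\eps\le\eps_0$,
\[
c\min\{n^2,\Phi_\kappa(n,\eps)\}\le Q_\kappa(n,\eps)\le C\min\{n^2,\Phi_\kappa(n,\eps)\}.
\]
The lower bound holds even under the stronger promise $\beta\lmax=1$.
\end{theorem}

The upper bound follows from a more general statement. Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

\begin{theorem}\label{general}
Let $f$ be a fixed real power series with radius of convergence greater than $1$. Let $u,w\in\mathbb R^n$ be known vectors, $0<\eps\le1/2$ and $\beta\lmax\le1$. In model $\kappa$, the number $(w,f(\beta A)u)$ can be estimated with root mean square error at most $\eps\|u\|\|w\|$, using an expected number $O(\Phi_\kappa(n,\eps))$ of queries, made in $O(\log(1/\eps))$ parallel rounds. The constants depend only on $f$.
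\end{theorem}

This includes the Katz resolvent $f(z)=(1-az)^{-1}$ for fixed $0<a<1$, and $f(z)=e^{az}$ for any fixed $a$.

\subsection{The path method at the spectral scale}

The method of \cite{AHM} writes $A=D-L$, where $D$ is the degree matrix and $L$ the Laplacian. To estimate $TC/n$, it runs the Markov chain $\xi$ with generator $-L$ from a uniform starting node, and evaluates
\[
P_l=\exp\Big(\frac{\Delta t}{2}\sum_{i=1}^{2^l}\big(d_{\xi((i-1)\Delta t)}+d_{\xi(i\Delta t)}\big)\Big),\qquad \Delta t=\beta2^{-l}.
\]
The multilevel estimator adds independent sample means of $P_{l_0}$ and of $P_l-P_{l-1}$, for $l_0<l\le l_1$. If $\beta\dmax\le1$, then $1\le P_l\le e$, and the variance is bounded independently of $n$. For larger $\beta$ this fails badly.

\begin{lemma}\label{path}
Let $\beta\lmax\le1$. If the multilevel estimator, with any deterministic choice of levels and sample sizes, estimates $TC/n$ with root mean square error at most $\eps\le1$, then it uses at least $\eps^{-2}(e^{\beta\dmax}/n-16)$ paths.
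\end{lemma}

\begin{proof}
Let $V_l$ and $S_l$ be the variance and sample size of level $l$, and let $S=\sum S_l$. By the Cauchy--Schwarz and triangle inequalities,
\[
\eps^2\ge\sum_l V_l/S_l\ge\Big(\sum_l\sqrt{V_l}\Big)^2\Big/S\ge\Var(P_{l_1})/S .
\]
With probability at least $e^{-\beta\dmax}/n$ the path starts at a node of maximum degree and never jumps, in which case $P_{l_1}=e^{\beta\dmax}$. Hence $\E P_{l_1}^2\ge e^{\beta\dmax}/n$, while $\E P_{l_1}\le e+\eps<4$.
\end{proof}

At $\beta=1/\lmax$ the exponent $\beta\dmax$ equals $\sqrt{n-1}$ for a star. For preferential attachment networks it is $n^{1/4+o(1)}$ with high probability, because there $\dmax=n^{1/2+o(1)}$ and $\lmax=(1+o(1))\sqrt{\dmax}$ \cite{FFF}. A different estimator is therefore needed.

\section{The particle algorithm}\label{alg}

Put $M=\beta A$, so that $\|M\|\le1$. We first estimate a single power $(w,M^ku)$, where $k\ge1$. The vectors are assumed to be nonnegative and scaled so that
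\[
\|u\|=\|w\|=\nu\ge1,\qquad\text{and we write}\quad N=\nu\sqrt n .
\]
Their entries are read as expected numbers of particles. The accuracy, relative to $\|u\|\|w\|$, will be of order $k/\nu$.

For $z\ge0$, let $\rnd(z)$ be the random variable with values in $\{\lfloor z\rfloor,\lceil z\rceil\}$ and mean $z$. Its variance is at most $\min\{z,1/4\}$, and no integer-valued variable with mean $z$ has smaller variance. The entries of a vector are rounded independently.

The algorithm has one parameter $\theta\in[1,\infty]$. Define
\begin{equation}\label{thetastar}
\theta_*=\begin{cases}
\max\big\{1,\ \min\{\beta^{-1/2},\ \beta^{1/2}\nu\}\big\},&\kappa=0,\\[2pt]
\max\big\{1,\ \min\{(\nu^4/N)^{1/5},\ (\beta\nu^4/N)^{1/3}\}\big\},&\kappa=1.
\end{cases}
\end{equation}
We take $\theta=\theta_*$ if $\theta_*N\le\nu^2/\beta$, and $\theta=\infty$ otherwise. Since $\theta_*\ge1$,
\begin{equation}\label{finite}
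\theta<\infty\quad\Longrightarrow\quad\beta N\le\nu^2 .
\end{equation}
A node holding $a$ particles reads each position of its list with probability
\[
g(a)=\min\big\{1,\ \beta a\min\{a,\theta\}\big\}.
\]
Thus the rate is quadratic in $a$ up to the threshold $\theta$, and linear beyond it.

Algorithm \ref{step} performs one randomized multiplication of a population $X$ by $M$. It is assisted by a second population $Y$, called the guide, which indicates where the result has to be accurate. Both are vectors of nonnegative integers, and all random choices are independent.

\begin{algorithm}[ht]
\caption{One guided multiplication.}\label{step}
\begin{algorithmic}[1]
\Procedure{Step}{$X,Y$}
\State For each $x$ with $X(x)\ge1$, read each position of its list with probability $g(X(x))$, and mark $(x,y)$ for each neighbor $y$ found.
\State For each $y$ with $Y(y)\ge1$, read each position of its list with probability $g(Y(y))$, and mark $(x,y)$ for each neighbor $x$ found.
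\State Let $g^*_{xy}=\min\{1,\beta X(x)Y(y)\}$ if $\kappa=1$, $X(x)>\theta$ and $Y(y)>\theta$, and let $g^*_{xy}=0$ otherwise. Query each ordered pair $(x,y)$ with probability $g^*_{xy}$, and mark it if $A_{xy}=1$.
\State Let $p_{xy}=1-\big(1-g(X(x))\big)\big(1-g(Y(y))\big)(1-g^*_{xy})$.
\State \Return $X'$, where $X'(y)=\rnd\Big(\sum_{x:\,(x,y)\text{ marked}}\beta X(x)/p_{xy}\Big)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The ordered pairs of adjacent nodes are marked independently, with probabilities $p_{xy}$. In Algorithm \ref{power} the guides come from an unguided pilot run started at $w$, and are used in reverse order.

\begin{algorithm}[ht]
\caption{Estimator of $(w,M^ku)$.}\label{power}
\begin{algorithmic}[1]
\State Pilot run: $Y_0=\rnd(w)$, and $Y_{j+1}=\textsc{Step}(Y_j,0)$ for $0\le j\le k-2$.
\State Main run: $X_0=\rnd(u)$, and $X_{j+1}=\textsc{Step}(X_j,Y_{k-1-j})$ for $0\le j\le k-1$.
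\State \Return $Z=(w,X_k)$.
\end{algorithmic}
\end{algorithm}

Each call of \textsc{Step} needs two rounds of queries: one for the degrees of the occupied nodes, and one for everything else.

\section{Variance and computational complexity of the algorithm}\label{analysis}

Write $u_j=M^ju$ and $w_j=M^jw$. These vectors are nonnegative and have norm at most $\nu$. From $\|M\|\le1$ we obtain, for $r\ge0$ and every $v\ge0$ with $\|v\|\le\nu$,
\begin{equation}\label{basic}
\begin{gathered}
0\le(M^r)_{xy}\le1,\qquad \beta^2d_x=\|Me_x\|^2\le1,\\
\sum_xv(x)\le N,\qquad \beta\sum_xd_xv(x)=(\one,Mv)\le N .
\end{gathered}
\end{equation}
We treat a single step first and then the whole run.

\begin{lemma}\label{onestep}
For fixed $X$ and $Y$, the entries of $X'=\textsc{Step}(X,Y)$ are independent, $\E X'=MX$, and
\begin{align}
\Var X'(y)&\le(MX)(y),\label{v1}\\
\Var X'(y)&\le\frac14+\sum_{x:\ X(x)\ge1,\ p_{xy}<1}A_{xy}\frac{\beta^2X(x)^2}{p_{xy}}.\label{v2}
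\end{align}
\end{lemma}

\begin{proof}
We have $X'(y)=\rnd(\sum_x\zeta_x)$, where $x$ runs over the neighbors of $y$ with $X(x)\ge1$. The $\zeta_x$ are independent, and $\zeta_x$ equals $\beta X(x)/p_{xy}$ with probability $p_{xy}$ and $0$ otherwise. Different $y$ use different ordered pairs. This gives all the claims except (\ref{v1}).

Since $p_{xy}\ge g(X(x))\ge\min\{1,\beta X(x)\}$, each $\zeta_x$ is either constant or takes values in $[0,1]$. Let $S'=\sum_x\rnd(\zeta_x)$, with independent roundings. Each summand is a rounded constant or a Bernoulli variable, so $\Var S'\le\E S'=(MX)(y)$. Given the $\zeta_x$, the variable $S'$ is integer-valued with mean $\sum\zeta_x$. Its conditional variance is therefore at least that of $X'(y)$, and the conditional means agree. Hence $\Var X'(y)\le\Var S'$.
\end{proof}

Crowded nodes will be controlled through $F(X)=\sum_xX(x)(X(x)-1)$.

\begin{lemma}\label{moments}
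Let $X_0=\rnd(u)$, and let $X_1,X_2,\dots$ be generated by \textsc{Step} with any fixed sequence of guides. Then
\[
\E X_j=u_j,\qquad \Var X_j(y)\le(j+1)u_j(y),\qquad \E F(X_j)\le\nu^2+j\beta N .
\]
In particular, $\E F(X_j)\le k\nu^2$ if $\theta<\infty$ and $j<k$.
\end{lemma}

\begin{proof}
Put $\Delta_0=X_0-u$ and $\Delta_i=X_i-MX_{i-1}$. By Lemma \ref{onestep}, the variables $\Delta_i(z)$ are centered and pairwise uncorrelated, and $\E\Delta_i(z)^2\le u_i(z)$. Since
\begin{equation}\label{mart}
X_j-u_j=\sum_{i=0}^jM^{j-i}\Delta_i,
\end{equation}
we have
\begin{equation}\label{varsum}
\Var X_j(y)\le\sum_{i=0}^j\sum_z\big((M^{j-i})_{yz}\big)^2u_i(z).
\end{equation}
By (\ref{basic}) the square may be dropped, which gives the bound $(j+1)u_j(y)$.

Now sum (\ref{varsum}) over $y$. The term $i=j$ contributes $\sum_yu_j(y)$. For $i<j$ we have $\|M^{j-i}e_z\|^2\le\|Me_z\|^2=\beta^2d_z$, so that term contributes at most $\beta^2\sum_zd_zu_i(z)\le\beta N$. It remains to use
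\[
\E F(X_j)=\|u_j\|^2+\sum_y\Var X_j(y)-\sum_yu_j(y).
\]
The last assertion follows from (\ref{finite}).
\end{proof}

The lemma applies to the pilot run, with $w$ in place of $u$. It also applies to the main run conditionally on the entire pilot run, and we use it in this form below.

\begin{lemma}\label{variance}
The output of Algorithm \ref{power} satisfies $\E Z=(w,M^ku)$ and $\Var Z\le9k^2\nu^2$.
\end{lemma}

\begin{proof}
By (\ref{mart}), $Z-(w,M^ku)=\sum_{i=0}^k(w_{k-i},\Delta_i)$. Given the pilot run, the $\Delta_i(z)$ are centered and uncorrelated. Thus $Z$ is unbiased, and (\ref{v2}) yields
\begin{equation}\label{varZ}
\Var Z\le\frac{k+1}4\nu^2+\sum_{j=0}^{k-1}\E\sum_{(x,y)}T_{xy},\qquad T_{xy}=\frac{\beta^2a^2\omega^2}{p_{xy}}.
\end{equation}
Here, at step $j$,
\[
a=X_j(x),\qquad b=Y_{k-1-j}(y),\qquad \omega=w_{k-1-j}(y)=\E b,
\]
and the inner sum runs over adjacent ordered pairs with $a\ge1$, $\omega>0$ and $p_{xy}<1$. Fix $j$ and note that
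\begin{equation}\label{mass}
\sum_{x,y}\beta A_{xy}u_j(x)w_{k-1-j}(y)=(w,M^ku)\le\nu^2 .
\end{equation}
We divide the pairs into three classes.

\emph{(a) The guide is too small: $b<\omega/2$.} Since $p_{xy}<1$, we have $p_{xy}\ge\beta a$, and so $T_{xy}\le\beta a\omega^2$. Lemma \ref{moments} gives $\Var b\le k\omega$, so the event $b<\omega/2$ has probability at most $4k/\omega$ by Chebyshev's inequality. This event depends only on the pilot run, given which $a$ has mean $u_j(x)$. The expected contribution of the pair is therefore at most $4k\beta u_j(x)\omega$. By (\ref{mass}), the class contributes at most $4k\nu^2$.

\emph{(b) $b\ge\omega/2$, and either $\min\{a,b\}\le\theta$ or $\kappa=1$.} If $\min\{a,b\}\le\theta$, then
\[
p_{xy}\ge g(\max\{a,b\})\ge\min\{1,\beta ab\}.
\]
Otherwise $p_{xy}\ge g^*_{xy}$ gives the same bound. As $p_{xy}<1$, it follows that $p_{xy}\ge\beta ab$ and $T_{xy}\le2\beta a\omega$. By (\ref{mass}), the class contributes at most $2\nu^2$.

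\emph{(c) $b\ge\omega/2$, $\min\{a,b\}>\theta$ and $\kappa=0$.} Now $\theta=\theta_*$ and $a\ge2$. From $1>p_{xy}\ge g(a)$ we get $p_{xy}\ge\beta\theta^2$, and hence $\theta<\beta^{-1/2}$. By (\ref{thetastar}) this forces $\theta\ge\beta^{1/2}\nu$, so $p_{xy}\ge\beta^2\nu^2$. Consequently $T_{xy}\le2a(a-1)\omega^2/\nu^2$. The sum of this bound over all $x$ and $y$, adjacent or not, is at most $2F(X_j)$. By Lemma \ref{moments}, the class contributes at most $2k\nu^2$.

Substituting in (\ref{varZ}) gives $\Var Z\le\big((k+1)/4+k(6k+2)\big)\nu^2\le9k^2\nu^2$.
\end{proof}

Note that the pilot run is never required to succeed with high probability. Its failures are paid for in class (a), which is why no logarithmic factor appears.

\begin{lemma}\label{cost}
Algorithm \ref{power} makes $O(k^3\Phi_\kappa(n,1/\nu))$ queries in expectation.
\end{lemma}

\begin{proof}
Let $V$ be one of the populations $X_j$ or $Y_j$ with $j<k$, and let $v=\E V$. Each of them is used in at most two calls of \textsc{Step}. In one call, $V$ causes at most $\sum_xv(x)\le N$ degree queries in expectation. By (\ref{basic}) and Lemma \ref{moments}, the expected number of neighbor queries it causes satisfies both
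\begin{align*}
\E\sum_xd_x\,g(V(x))&\le\theta\beta\sum_xd_xv(x)\le\theta N\qquad(\text{if }\theta<\infty),\\
\E\sum_xd_x\,g(V(x))&\le\beta\sum_xd_x\big(v(x)^2+kv(x)\big)\le\nu^2/\beta+kN .
\end{align*}

Pair queries occur only in the main run, and only if $\kappa=1$ and $\theta=\theta_*$. An integer $a>\theta\ge1$ satisfies $a^2\le2a(a-1)$. Therefore at most $2F(V)/\theta^2$ nodes have $V(x)>\theta$, and together they hold at most $2F(V)/\theta$ particles. Conditioning on the pilot run gives $\E[F(X_j)F(Y_{k-1-j})]\le k^2\nu^4$. So the expected number of pair queries in one step is at most
\[
4k^2\nu^4\min\{\theta^{-4},\beta\theta^{-2}\}\le4k^2\theta N,
\]
where the inequality follows from (\ref{thetastar}).

By the rule for choosing $\theta$, the total is $O\big(k^3(N+\min\{\nu^2/\beta,\theta_*N\})\big)$. If $\theta_*=1$, this is $O(k^3N)$. Otherwise we bound the minimum by weighted geometric means in which $\beta$ cancels. For $\kappa=0$ the minimum equals
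\[
\min\big\{\nu^2/\beta,\ \ (\beta n)^{1/2}\nu^2,\ \ (n/\beta)^{1/2}\nu\big\}.
\]
The first two terms, with weights $1/3$ and $2/3$, give $n^{1/3}\nu^2$. The last two, with equal weights, give $n^{1/2}\nu^{3/2}$. For $\kappa=1$ the minimum equals
\[
\min\big\{\nu^2/\beta,\ \ (\beta n)^{1/3}\nu^2,\ \ n^{2/5}\nu^{8/5}\big\},
\]
and the first two terms, with weights $1/4$ and $3/4$, give $n^{1/4}\nu^2$. These are the terms of (\ref{Phi}).
\end{proof}

The powers are now combined as in a multilevel method, with a smaller population for each less important term.

\begin{proof}[Proof of Theorem \ref{general}]
Splitting $u$ and $w$ into positive and negative parts changes only the constants, so we may assume that they are nonnegative unit vectors. Let $f(z)=\sum c_kz^k$, and fix $\alpha>1$ smaller than the radius of convergence. For each $k\ge1$ such that $\nu_k=1/(\alpha^k\eps)\ge1$, run Algorithm \ref{power} on $\nu_ku$ and $\nu_kw$, and call the result $Z_k$. Return
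\[
c_0(w,u)+\sum_kc_kZ_k/\nu_k^2 .
\]
By Lemma \ref{variance}, term $k$ has root mean square error at most $3k\alpha^k|c_k|\eps$. An omitted term has absolute value at most $|c_k|\le\alpha^k|c_k|\eps$. The total error is therefore at most $3\eps\sum_kk\alpha^k|c_k|=O(\eps)$.

Since $\Phi_\kappa(n,\alpha^k\eps)\le\alpha^{-k}\Phi_\kappa(n,\eps)$ and $\sum k^3\alpha^{-k}<\infty$, Lemma \ref{cost} bounds the expected cost by $O(\Phi_\kappa(n,\eps))$. The runs can be made in parallel, and the longest has $O(\log(1/\eps))$ steps. Dividing $\eps$ by a constant completes the proof.
\end{proof}

For the upper bound of Theorem \ref{main}, take $f=\exp$, $u=w=\one$ and accuracy $\eps/3$. Since $TC\ge n$, Chebyshev's inequality bounds the failure probability by $1/9$. Stopping at nine times the bound on the expected cost adds at most $1/9$. Alternatively, the whole network can be read with $n^2$ queries.

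\section{Lower bounds on the performance of any algorithm}\label{lower}

We use two families of networks, both built from \emph{slots}. A slot consists of four distinct nodes $(h,\ell,h',\ell')$. When it is \emph{off}, it supplies the edges $h\ell$ and $h'\ell'$. When it is \emph{on}, it supplies $hh'$ and $\ell\ell'$ instead. Each node lists its slots in a fixed order. Thus the degrees never change, and the answer to a neighbor query depends on at most one slot.

Each slot has an address $(b,i)$, where $b$ is one of $B$ \emph{blocks} and $i$ is one of $R$ \emph{positions}. Several slots may share an address. For every block we draw, independently, a uniform position $r_b$ and a fair bit $\sigma_b$. The slots with address $(b,i)$ are on exactly when $r_b=i$ and $\sigma_b=1$. Put
\[
\gamma=\frac1{20000},\qquad B_*=\Big\lfloor\Big(\frac{\gamma}{100\eps}\Big)^2\Big\rfloor,
\]
and choose $\eps_0$ so that $B_*\ge400$ for all $\eps\le\eps_0$. We assume $\eps\le\eps_0$ from now on.

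\begin{lemma}\label{hidden}
Consider such a family of networks on $n$ nodes, with a fixed $\beta$ and with $200\le B\le B_*$. Suppose that the answer to each permitted query depends on the state of at most one address. Suppose also that, with probability at least $0.99$, the vector $r$ is \emph{good}, in the sense that for all $\sigma$:
\begin{itemize}
\item[(i)] $\beta\lmax=1$;
\item[(ii)] changing any one bit $\sigma_b$ from $0$ to $1$ increases $TC$ by at least $\gamma n/B$.
\end{itemize}
Then every algorithm which achieves relative error $\eps$ with probability $2/3$ under the promise $\beta\lmax=1$ needs more than $BR/100$ queries.
\end{lemma}

\begin{proof}
Otherwise, fixing the random choices of the algorithm gives a deterministic algorithm which makes at most $BR/100$ queries and succeeds with probability at least $0.66$ over $(r,\sigma)$. Replace each query by a more informative \emph{probe} of its address $(b,i)$. The probe tells whether $r_b=i$. If so, it also reveals $\sigma_b$, and we call the block \emph{found}.

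Fix a block $b$ and the variables of all other blocks. Until $b$ is found, the sequence of positions probed in it is fixed. So $b$ is found within its first $\lfloor R/10\rfloor$ probes with probability at most $1/10$. Moreover, at most $B/10$ blocks receive more than $R/10$ probes. The expected number of found blocks is thus at most $B/5$, and the probability that more than $B/2$ are found is at most $0.4$.

Condition on a good $r$ and on a transcript which leaves $B'\ge B/2$ blocks unfound. The output is now fixed, and the $B'$ unrevealed bits are independent and fair. Success requires $TC$ to lie in a fixed interval of length $2e\eps n$. Cover this interval by at most $2e\eps B/\gamma+1$ half-open intervals of length $\gamma n/B$.

By (ii), the bit strings for which $TC$ lies in any one of them form an antichain in $\{0,1\}^{B'}$. By Sperner's theorem, an antichain has probability at most $\binom{B'}{\lfloor B'/2\rfloor}2^{-B'}\le1/\sqrt{B'}$. The conditional success probability is therefore at most
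\[
\Big(\frac{2e\eps B}{\gamma}+1\Big)\sqrt{\frac2B}\le\frac{2\sqrt2\,e}{100}+\frac1{10}<0.18 .
\]
The overall success probability is below $0.01+0.4+0.18<0.66$, a contradiction.
\end{proof}

\subsection{Family A: a hidden root}

In the first family each block is a collection of stars, among which a tree of depth two may be hidden.

\begin{lemma}\label{famA}
If $n\ge2\cdot10^7B_*$, then $\Omega(\sqrt{nB_*})$ queries are needed in both models, even for forests with $\beta\lmax=1$.
\end{lemma}

\begin{proof}
Take $B=B_*$ and $R=m=\lfloor\sqrt{n/(5B)}\rfloor\ge2000$, so that $5Bm^2\le n\le20Bm^2$. Each block $b$ has its own nodes $h_x,h'_y,\ell_{xy},\ell'_{xy}$, for $1\le x,y\le m$. Its slots are $(h_x,\ell_{xy},h'_y,\ell'_{xy})$, with address $(b,y)$. Add one fixed star with $4m$ leaves. This uses $B(2m+2m^2)+4m+1\le5Bm^2$ nodes, and the remaining nodes are isolated. Every pair of nodes is a possible edge of at most one slot, so every query depends on at most one address.

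If $\sigma_b=0$, the block consists of $2m$ stars with $m$ leaves each. If $\sigma_b=1$ and $y=r_b$, then $h'_y$ is joined to all the $h_x$, forming a tree of depth two, and the pairs $\ell_{xy}\ell'_{xy}$ become isolated edges.

In both cases the block is a forest of maximum degree $m$. Root its trees and write its adjacency matrix as $U+U^T$, where the row of $U$ indexed by a node marks its parent. Then $U^TU$ is diagonal with entries at most $m$, so the block has norm at most $2\sqrt m$. The added star has norm exactly $2\sqrt m$. Thus (i) holds for every $r$ with $\beta=1/(2\sqrt m)$.

To check (ii), we compare walks before and after $\sigma_b$ is set to $1$. The map $\ell_{xy}\mapsto h'_y$ sends the walks of positive length in the stars centered at the $h_x$ injectively to walks of the same length in the new tree. Each image visits only one of the $h_x$. The tree also has $m(m-1)^3$ walks of length four from a leaf of $h_x$ to a leaf of $h_{x'}$, with $x\ne x'$. The only other walks that are lost are those of positive length in the star centered at $h'_y$, whose total weight is at most $(e-1)(m+1)$. Since $\beta^4/4!=1/(384m^2)$, the increase of $TC$ is at least
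\[
\frac{(m-1)^3}{384\,m}-2(m+1)\ge\frac{m^2}{1000}\ge\frac{\gamma n}B .
\]
Lemma \ref{hidden} gives the bound $Bm/100=\Omega(\sqrt{nB_*})$.
\end{proof}

\subsection{Family B: hidden edges between hubs}

In the second family, edges between hubs are hidden in long lists of neighbors of low degree. The exponent $\kappa$ enters because, when pair queries are allowed, the $R$ hiding places must correspond to different pairs of hubs.

\begin{lemma}\label{famB}
Let $t\ge3000$ be an integer with $3t^{3+\kappa}\le n\le3t^2B_*$ and $t^{4+\kappa}\le(n\eps)^2$. Then at least $tB_*/200$ queries are needed in model $\kappa$, even when $\beta\lmax=1$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Set $K=t^\kappa$, $\rho=\lfloor n/(3t^{3+\kappa})\rfloor\ge1$ and $\Lambda=\rho t$. Then
\begin{equation}\label{size}
3K\Lambda t^2\le n\le6K\Lambda t^2 .
\end{equation}
It follows that $K\Lambda\le B_*$, and that $K\Lambda^2\ge n^2/(36t^{4+\kappa})\ge1/(36\eps^2)\ge B_*$. Hence $s=\lfloor B_*/(K\Lambda)\rfloor$ lies between $1$ and $\Lambda$. We take $B=K\Lambda s\in[B_*/2,B_*]$, $R=t$ and $\beta=1/(3\Lambda)$.

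\emph{Construction.} For $j\in\mathbb Z/K\mathbb Z$, $0\le i<t$ and $0\le x,y<\Lambda$, there is a slot with nodes
\[
h(j,x),\qquad \ell(j,i,\lfloor x/\rho\rfloor,y),\qquad h'(j+i,y),\qquad \ell'(j,i,x,\lfloor y/\rho\rfloor).
\]
Its block is $(j,x,y\bmod s)$ and its position is $i$. We call the nodes $h,h'$ hubs, and the nodes $\ell,\ell'$ low nodes. There are $2K\Lambda$ hubs, each of degree $t\Lambda$, and $2K\Lambda t^2$ low nodes, each of degree $\rho$. Add a fixed clique on $3\Lambda+1$ nodes. In total at most $3K\Lambda t^2\le n$ nodes are used, and the rest are isolated.

Each of the pairs $h\ell$, $h'\ell'$ and $\ell\ell'$ determines its slot. The pair $hh'$ determines $j,x,y$ and $i\bmod K$. For given $j,x,y$, at most one value of $i$ gives a slot that is on, so the graph is simple. If $\kappa=1$, then $hh'$ also determines its slot. Thus every query permitted in model $\kappa$ depends on at most one address.

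\emph{Condition (i).} A hub $h(j,x)$ has at most $\Lambda$ hub neighbors, one for each $y$. Whatever $\sigma$ is, the number of hub neighbors of $h'(j',y)$ is at most
\[
\#\big\{(j,x):\ j+r_{(j,x,y\bmod s)}\equiv j'\pmod K\big\}.
\]
This count is binomial with $K\Lambda$ trials and success probability $1/K$. By the Chernoff bound, the probability that one of these $K\Lambda$ counts exceeds $2\Lambda$ is at most $\Lambda^2e^{-\Lambda/3}<0.01$. Fix an $r$ for which none does. We show that it is good.

Let $\psi$ equal $t$ on hubs and $1$ elsewhere. At a hub, $A\psi\le t\Lambda+2\Lambda t$. At a low node, $A\psi\le\rho t=\Lambda$, and on the clique $A\psi=3\Lambda$. Therefore
\begin{equation}\label{super}
M\psi\le\psi ,
\end{equation}
which implies $\beta\lmax\le1$ because $\psi$ is positive. The clique gives equality.

\emph{Condition (ii).} Setting $\sigma_b$ to $1$ turns on at least $\lfloor\Lambda/s\rfloor\ge\Lambda/(2s)$ slots. We turn them on one at a time. Turning on $(h,\ell,h',\ell')$ changes $M=M_0$ into $M_1$, where
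\[
M_z=M_0+z\beta\,(pq^T+qp^T),\qquad p=e_h-e_{\ell'},\quad q=e_{h'}-e_\ell .
\]
The bounds on hub neighbors hold in all the intermediate graphs. By convexity, every $M_z$ with $0\le z\le1$ is nonnegative, satisfies (\ref{super}), and has row sum $t/3$ at each hub.

Let $v_\tau=e^{\tau M_z}\one$ for $0\le\tau\le1$. At a hub, $v_\tau\ge1+\tau t/3$. Also $v_\tau\le e^{\tau M_z}\psi\le e^\tau\psi$, so $v_\tau\le1+2\tau$ at a low node. Hence both $(p,v_\tau)$ and $(q,v_\tau)$ are at least $\tau t/6$. Differentiating the exponential,
\[
\frac{d}{dz}(\one,e^{M_z}\one)=2\beta\int_0^1(p,v_\tau)(q,v_{1-\tau})\,d\tau\ge\frac{\beta t^2}{108}=\frac{t^2}{324\Lambda}.
\]
Summing over the slots and using (\ref{size}), we find that $TC$ increases by at least
\[
\frac{t^2}{648\,s}=\frac{K\Lambda t^2}{648\,B}\ge\frac{n}{3888\,B}\ge\frac{\gamma n}{B}.
\]
Lemma \ref{hidden} now gives the bound $Bt/100\ge tB_*/200$.
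\end{proof}

\subsection{Combining the two families}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let
\[
t=\Big\lfloor\min\big\{(n/3)^{1/(3+\kappa)},\ (n\eps)^{2/(4+\kappa)}\big\}\Big\rfloor .
\]
Put $C_0=3000^{5/2}$. Choose $n_0\ge3\cdot3000^4$ such that $C_0/n_0\le\eps_0$, and let $n\ge n_0$.

Suppose first that $\eps\ge C_0/n$. Then $t\ge3000$, and $\Phi_\kappa(n,\eps)$ is of order $\max\{\sqrt{nB_*},\,tB_*\}$. If $n>3t^2B_*$, then Lemma \ref{famA} applies and $\sqrt{nB_*}\ge tB_*$. Otherwise Lemma \ref{famB} applies and $tB_*\ge\sqrt{nB_*/3}$. In both cases $\Omega(\Phi_\kappa(n,\eps))$ queries are needed.

If $\eps<C_0/n$, the problem is at least as hard as for accuracy $C_0/n$, where the bound just proved is $\Omega(n^2)$.
\end{proof}

\section{Conclusion}

Replacing $1/\lmax$ by $1/\dmax$ does more than save an eigenvalue computation. At $\beta=1/\dmax$ the total communicability can be estimated at a cost independent of the network size. At $\beta=1/\lmax$ the worst-case cost on undirected unweighted networks is of order $\sqrt n$ for any sufficiently small fixed error, and it passes through three power laws as the error decreases. The guided particle method attains all three, with or without pair queries. Pair queries give an unbounded gain precisely when $n^{-1}\ll\eps\ll n^{-1/6}$.

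These results count queries and concern the worst case. The constants have not been optimized, and no numerical experiments are reported. The hard networks are disconnected, and their adjacency lists are not assumed to be sorted. The most immediate open question is the optimal cost as a function of $\beta$ as well as $n$ and $\eps$. In particular, we do not know whether a number of queries polynomial in $1/\beta$ and $1/\eps$, and independent of $n$, is always enough.

\end{document}
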